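# A sharp threshold for scalable control of identical linear subsystems coupled over an unknown undirected network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ identical linear subsystems with known matrices $(A,B,D,E)$ and Gaussian noise. They are coupled through an unknown symmetric matrix whose spectrum lies in a known interval, normalized to $[-2,2]$. We ask when the mean-square state per subsystem can be kept bounded, uniformly in time and in the network. Even for centralized, nonlinear, randomized policies, this requires the pair $\big(zA+(1+z^2)D,\ zB+(1+z^2)E\big)$ to be stabilizable for every complex $|z|\le1$. The condition is also sufficient if $[D,E]$ has full row rank, or if neighbors exchange one state-sized vector per step. One linear periodic local controller then stabilizes every such network. For positive definite quadratic costs and $[D,E]\ne0$, it leads to regret $\tilde{\mathcal O}(n\sqrt T)$ on unknown graphs of bounded degree. If the condition fails strictly while each network is stabilizable, the worst-case regret of every policy is at least $ne^{\Omega(\min\{n,T\})}$.

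## I. Introduction

Power grids, vehicle formations and similar systems consist of many copies of one device interacting over a graph. A basic question about learning to control them is whether the cost borne by each device stays bounded as the network grows.

Sudhakara, Mahajan, Nayyar and Ouyang [1] obtained a total regret of $\tilde{\mathcal O}(n\sqrt T)$ for $n$ linear subsystems with quadratic costs. Their result uses two kinds of prior knowledge. The coupling matrix $M$ is known, so the system splits into modes $(A+\lambda D,B+\lambda E)$ indexed by the eigenvalues $\lambda$ of $M$. Also, the remaining uncertainty is so small that the optimal gain of each candidate model stabilizes all the others.

In this paper, we place the uncertainty in the network. The local matrices are known. About $M$ we know only that it is symmetric with spectrum in $[-2,2]$, and no stabilizing controller is supplied. The number of unknowns now grows with $n$, and the state may diverge while they are being learned.

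Our main contribution is to identify the number that governs this problem. Let $\rho_*$ be the largest modulus of an uncontrollable eigenvalue of
$$\big(zA+(1+z^2)D,\ \ zB+(1+z^2)E\big),\qquad |z|\le1 .$$
No policy can guarantee a better exponential rate than $\rho_*$ on large networks. Conversely, a linear periodic local controller achieves any rate above $\rho_*$. It needs no communication when $[D,E]$ has full row rank, and otherwise it uses one exchange of a state-sized vector per step. In either case, **centralization, nonlinearity and learning do not enlarge the class of subsystems that can be stabilized scalably**.

Under standard assumptions on the modes and costs, the same number separates two regimes of regret.

- If $\rho_*<1$ and the local controller is available, the rate $\tilde{\mathcal O}(n\sqrt T)$ is attainable on every unknown graph of bounded degree.
- If $\rho_*>1$, the worst-case regret is at least exponential in $\min\{n,T\}$. Without the exchange, $\tilde{\mathcal O}(n\sqrt T)$ is impossible even on a ring whose ordering is unknown.

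The obstruction can come from a value of $\lambda$ that no admissible network has as an eigenvalue. On the other hand, almost every subsystem with at least two inputs has $\rho_*=0$, however strong the coupling.

*Related work.* Regret for linear quadratic control is well understood when a stabilizing controller is given or the uncertainty is local, including for structured models [2]–[4]. Ibrahimi, Javanmard and Van Roy [5] obtain regret nearly linear in the dimension for sparse systems, starting from a stabilizing controller. Yu, Ho and Wierman [6] stabilize unknown networked systems whose topology is known.

The closest lower bound is that of Chen and Hazan [7]. They prove an exponential start-up cost for a fully actuated system with a Gaussian state matrix of sufficiently large norm. Tsiamis et al. [8] obtain exponential lower bounds from poor controllability. These papers exhibit hard families, whereas we locate the boundary for a given subsystem. Our converse uses the idea of revealing a random matrix through matrix–vector products [7], [9], [10].

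Treating an eigenvalue of the graph as an uncertain parameter is standard in multi-agent control [11], [12]. You and Xie [13] found an exact condition for consensus of single-input agents under a common static gain. Periodicity and memory are known to help in robust and simultaneous stabilization [14]–[16]. Our communication-free controller has the form used in [15], where the design conditions are sufficient matrix inequalities. Our existence proof adapts the Bézout-identity method for delay and two-dimensional systems [17], [18], and designs the closed-loop response directly, as in [19]. For unstructured dynamic uncertainty, limits on the benefit of nonlinear time-varying control go back to [20].

*Organization.* Section II gives the model and Section III recalls the solution for a known network. Section IV presents the controllers and the main results. Section V proves the stability results, Section VI gives examples, and Section VII concludes. The regret bounds are proved in the Appendix.

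*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a subspace $V$ of real row vectors, $P_V$ is the orthogonal projector. A complex vector lies in $V$ if its real and imaginary parts do. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They do not depend on $n$, the network, its degree, the time, the horizon or, in lower bounds, the policy. The notation $\tilde{\mathcal O}$ hides powers of $\log(nT)$.

## II. Model of network-coupled subsystems

### A. System model

*1) Graph structure.* Let $\mathcal M_n$ be the set of real symmetric $n\times n$ matrices with spectrum in $[-2,2]$. Let $\mathcal M_{n,k}$ consist of those with at most $k$ nonzero entries per row. The coupling matrix $M=[m^{ij}]\in\mathcal M_n$ is unknown.

*2) State and dynamics.* As in [1], [21], the states and inputs of the agents are the columns of $x_t\in\mathbb R^{d_x\times n}$ and $u_t\in\mathbb R^{d_u\times n}$. They satisfy
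$$x_{t+1}=Ax_t+Bu_t+(Dx_t+Eu_t)M+w_t,\qquad t\ge0. \tag{1}$$
The entries of $w_t$ are $\mathcal N(0,1)$, those of $x_0$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

The interval $[-2,2]$ is only a normalization. If the spectrum lies in $[\lambda_0-2h,\lambda_0+2h]$, replace $M$ by $(M-\lambda_0I)/h$ and $(A,B,D,E)$ by $(A+\lambda_0D,B+\lambda_0E,hD,hE)$.

*3) Per-step cost.* For known polynomials $h_x,h_u$, the cost is
$$c_t=\operatorname{Tr}\big(x_t^\top Qx_t\,h_x(M)\big)+\operatorname{Tr}\big(u_t^\top Ru_t\,h_u(M)\big).$$

*4) Exchange between neighbors.* Fix an integer $q\ge0$. At time $t$, agent $i$ may send a vector $e^i_t\in\mathbb R^q$. At time $t+1$ it receives $\sum_jm^{ij}e^j_t$ without noise. The case $q=0$ has no communication.

### B. Assumptions on the model

Each result states which of the following it needs.

- **(A1)** The pair $(A+\lambda D,B+\lambda E)$ is stabilizable for every $\lambda\in[-2,2]$.
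- **(A2)** $Q$ and $R$ are positive definite, $h_x$ and $h_u$ are positive on $[-2,2]$, and $[D,E]\neq0$.
- **(A3)** Either $\operatorname{rank}[D,E]=d_x$ or $q\ge d_x$.

Assumption (A1) says that each network could be stabilized if it were known. Assumptions (A1) and (A2) are used only for regret, and (A3) only for upper bounds.

### C. Admissible policies and performance criterion

An admissible policy chooses $(u_t,e_t)$ as a measurable function of $x_0,\dots,x_t$, of $e_0M,\dots,e_{t-1}M$, and of an independent random seed. It may depend on $n$ and on the horizon. Costs are not observed.

A policy is *local* if every agent uses only its own states and received vectors, by a rule that is the same for all agents and all $n$.

Let $J(M)$ be the optimal long-run average cost when $M$ is known. The regret of a policy $\pi$ is
$$\mathcal R(T;\pi,M)=\mathbb E\sum_{t=0}^{T-1}c_t-TJ(M).$$
Its average under a prior on $M$ is the Bayesian regret.

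## III. Background on spectral decomposition

Write $M=\sum_j\lambda_jv_jv_j^\top$ with orthonormal $v_j$. For a matrix function $F(\lambda)$, define the linear map $F[M]x=\sum_jF(\lambda_j)\,xv_jv_j^\top$. If $F=\sum_jF_j\lambda^j$, then $F[M]x=\sum_jF_jxM^j$. Products of functions correspond to compositions of maps, and
$$\|F[M]\|_{\rm op}\le\max_{\lambda\in[-2,2]}\|F(\lambda)\|_{\rm op}. \tag{2}$$

Assume (A1) and (A2). Let $S(\lambda)$ and $G(\lambda)$ be the stabilizing Riccati solution and the optimal gain for $(A+\lambda D,B+\lambda E)$ with weights $h_x(\lambda)Q$ and $h_u(\lambda)R$. Both are smooth near $[-2,2]$.

The modes decouple [1], [21]. The optimal policy is $u=G[M]x$, and its closed loop is exponentially stable uniformly in $n$ and $M$. Its average cost is $J(M)=\sum_j\operatorname{Tr}S(\lambda_j)\le Cn$. With $H(x)=\langle x,S[M]x\rangle$, completing the square gives
$$0\le c_t-J(M)+\mathbb E[H(x_{t+1})\mid x_t,u_t]-H(x_t)\le C\|u_t-G[M]x_t\|^2. \tag{3}$$

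## IV. Control over an unknown network

### A. The critical rate

Define
$$\mathsf A(z)=zA+(1+z^2)D,\qquad \mathsf B(z)=zB+(1+z^2)E,$$
and
$$\rho_*=\max\big\{|\nu|:\ z,\nu\in\mathbb C,\ |z|\le1,\ \operatorname{rank}[\nu I-\mathsf A(z),\ \mathsf B(z)]<d_x\big\}. \tag{4}$$
The set of such pairs $(z,\nu)$ is compact. We put $\rho_*=0$ if it is empty. By the Hautus test, $\rho_*<1$ means that $(\mathsf A(z),\mathsf B(z))$ is stabilizable on the whole closed unit disc.

For $z\ne0$, this pair equals $z\,(A+\lambda D,B+\lambda E)$ with $\lambda=z+1/z$. Thus (A1) is the same condition imposed only on the unit circle. The interior of the disc corresponds to all other complex $\lambda$, including $\lambda=\infty$.

### B. The local controller

**Lemma 1.** *Let $\varrho>\rho_*$. There are an integer $L\ge1$ and real matrix polynomials $U_0,\dots,U_{L-1}$, with $\deg U_t\le t$, such that the solution of*
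$$X_0=I,\qquad X_{t+1}=(A+\lambda D)X_t+(B+\lambda E)U_t \tag{5}$$
*satisfies*
$$\max_{\lambda\in[-2,2]}\|X_L(\lambda)\|_{\rm op}<\varrho^L. \tag{6}$$
*If $\operatorname{rank}[D,E]=d_x$, they can be chosen so that $U_t=\sum_{j\le t}K_{t,j}X_j$ for constant real matrices $K_{t,j}$.*

See Section V for the proof.

The controller works in periods of length $L$ and keeps no memory between periods. Consider a period that starts at time $t_0$, and let $0\le t<L$.

- If $\operatorname{rank}[D,E]=d_x$, agent $i$ applies $u^i_{t_0+t}=\sum_{j\le t}K_{t,j}x^i_{t_0+j}$. No exchange is used.
- Otherwise, (A3) gives $q\ge d_x$. Each agent first sends $x^i_{t_0}$ and afterwards relays what it has just received. At time $t_0+t$ it holds its own column of $x_{t_0}M^j$ for every $j\le t$. It applies its own column of $U_t[M]x_{t_0}$.

### C. The learning algorithm

Suppose that $\rho_*<1$ and $M\in\mathcal M_{n,k}$. Fix the local controller for some $\varrho<1$. The following policy explores under this controller and falls back to it if the learned gain misbehaves.

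**Algorithm 1.** Given $k$ and $T$, set $\tau=\lceil k\sqrt{T\log(nT)}\rceil$ and $t_1=2\tau+1$.

1. For $t<t_1$, run the local controller and add independent standard Gaussian noise to every input.
2. Fix the index of a nonzero row of $[D,E]$. Let $\psi_t$ and $y_t$ be the rows with that index of $Dx_t+Eu_t$ and of $x_{t+1}-Ax_t-Bu_t$. For each $i$, let $\hat\theta^i$ minimize
$$\mathcal L_i(\theta)=\sum_{t=2,4,\dots,2\tau}(y^i_t-\psi_t\theta)^2$$
over $k$-sparse vectors with $\|\theta\|\le2$. Choose $\hat M\in\mathcal M_{n,k}$, with columns $\hat M^i$, to minimize $\max_i\|\hat M^i-\hat\theta^i\|$.
3. From time $t_1$, apply $u_t=G[\hat M]x_t$. At the first $t$ with $\sum_{s=t_1}^t\|x_s\|^2>C_0nT$, switch permanently to the local controller. Here $C_0$ is a sufficiently large constant.

### D. Stability and regret bounds

**Theorem 1.** *Under (A3), the following are equivalent.*

1. *The pair $(\mathsf A(z),\mathsf B(z))$ is stabilizable for every $|z|\le1$.*
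2. *One linear periodic local controller stabilizes (1) exponentially, uniformly over all $n$ and all $M\in\mathcal M_n$.*
3. *There are admissible policies, one for each $n$, with $\sup_n\sup_{M\in\mathcal M_n}\sup_t\mathbb E\|x_t\|^2/n<\infty$.*

*Statement 3 implies statement 1 without (A3).*

This follows from matching bounds on the exponential rate.

**Theorem 2.** *The following hold with constants independent of $\sigma$.*

*(a) Assume (A3) and let $\varrho>\rho_*$. For all $n$, $t$ and $M\in\mathcal M_n$, the local controller satisfies*
$$\mathbb E\big(\|x_t\|^2+\|u_t\|^2\big)\le Cn\Big(\sigma^2\varrho^{2t}+\sum_{j<t}\varrho^{2j}\Big).$$

*(b) Let $\rho_*>0$. For each $n$ there is a prior on $\mathcal M_n$ under which every admissible policy satisfies, for $t\le n/C^2$,*
$$\mathbb E\|x_t\|^2\ge\gamma n\big(1-C\sqrt{t/n}\big)^{2t}\Big(\sigma^2\rho_*^{2t}+\sum_{j<t}\rho_*^{2j}\Big).$$

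**Theorem 3.** *Assume (A1) and (A2).*

*(a) If $\rho_*<1$ and (A3) holds, then for all $1\le k\le n$, $T\ge2$ and $M\in\mathcal M_{n,k}$, the regret of Algorithm 1 is at most $Ckn\sqrt{T\log(nT)}$.*

*(b) If $\rho_*>1$, there is a prior on $\mathcal M_n$ under which every policy has Bayesian regret at least $ne^{\gamma\min\{n,T\}}$ for all $n,T\ge C$.*

*(c) If $\rho_*>1$ and $q=0$, let $M$ be the adjacency matrix of a ring through the agents in uniformly random order. Every policy has Bayesian regret at least $ne^{\gamma\sqrt{\log n}}$ for all $n\ge C$ and $T>\sqrt{\log n}$.*

See Section V for Theorems 1 and 2, and the Appendix for Theorem 3.

**Remark 1.** Theorem 2(a) extends to approximately identical subsystems. If each agent's four matrices are perturbed by at most $\varepsilon$, the closed-loop map over one period changes by $\mathcal O(\varepsilon)$ in operator norm, uniformly in $n$. Its norm therefore stays below $\varrho^L$ for a small $\varepsilon$ independent of $n$.

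**Remark 2.** At $T=\lceil\log n\rceil$, the bound in Theorem 3(c) exceeds $n\sqrt T$ times any power of $\log(nT)$ for large $n$. Since rings belong to $\mathcal M_{n,2}$, sparsity alone does not restore the rate in Theorem 3(a).

## V. Stability analysis

### A. Proof of Lemma 1

Let $\mathcal A$ be the set of formal series $f=\sum_{t\ge0}f_t(\lambda)s^t$ in which $f_t$ is a complex polynomial of degree at most $t$ and
$$\|f\|_{\mathcal A}=\sum_t\varrho^{-t}\max_{[-2,2]}|f_t|<\infty .$$
This is a commutative unital Banach algebra. We show that the matrix
$$Z=[\,I-sA-s\lambda D,\ \ -sB-s\lambda E\,]$$
has a right inverse over $\mathcal A$. We use Gelfand's theorem: every proper ideal lies in the kernel of a nonzero multiplicative linear functional $\chi$, and every such functional satisfies $|\chi(f)|\le\|f\|_{\mathcal A}$.

Fix such a $\chi$, and put $a=\chi(s)$ and $b=\chi(s\lambda)$. Choose $s_1,s_2$ with $s_1+s_2=b$, $s_1s_2=a^2$ and $|s_1|\ge|s_2|$.

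The Chebyshev polynomials $\mathsf T_0=2$, $\mathsf T_1=\lambda$, $\mathsf T_{t+1}=\lambda\mathsf T_t-\mathsf T_{t-1}$ are bounded by $2$ on $[-2,2]$. Their recursion gives $\chi(s^t\mathsf T_t)=s_1^t+s_2^t$. Hence $|s_1^t+s_2^t|\le2\varrho^{-t}$ for all $t$. The generating function $(1-s_1y)^{-1}+(1-s_2y)^{-1}$ therefore has no pole in $|y|<\varrho$, which means that $|s_1|\le1/\varrho$.

If $s_1=0$, then $\chi(Z)=[I,0]$. Otherwise, put $z=a/s_1$. Then $z^2=s_2/s_1$, so $|z|\le1$ and $b=s_1(1+z^2)$. Thus
$$\chi(Z)=s_1\,[\,s_1^{-1}I-\mathsf A(z),\ -\mathsf B(z)\,].$$
This has full row rank, because $|s_1^{-1}|\ge\varrho>\rho_*$.

So no $\chi$ annihilates all maximal minors of $Z$, and these minors generate $\mathcal A$. Write $\sum_jg_j\det(Z\Sigma_j)=1$, where the matrices $\Sigma_j$ select $d_x$ columns. Then $\sum_jg_j\Sigma_j\operatorname{adj}(Z\Sigma_j)$ is a right inverse of $Z$.

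Denote its upper and lower blocks by $\sum_tX_ts^t$ and $\sum_tU_ts^t$. Comparing powers of $s$ gives (5). Taking real parts of all coefficients preserves (5). Membership in $\mathcal A$ gives $\varrho^{-t}\max_{[-2,2]}\|X_t\|_{\rm op}\to0$, so (6) holds for large $L$.

Now let $\operatorname{rank}[D,E]=d_x$. Let $\bar X_t$ and $\bar U_t$ be the coefficients of $\lambda^t$ in $X_t$ and $U_t$. Then $\bar X_0=I$ and $\bar X_{t+1}=D\bar X_t+E\bar U_t$.

There is a real $K$ with $D+EK$ invertible: let $K$ vanish on $(\ker D)^\perp$, and let $EK$ map $\ker D$ onto a complement of the range of $D$. The choice $\bar U_t=K(D+EK)^t$ makes every $\bar X_t$ invertible. Hence $\prod_{t\le L}\det\bar X_t$ is a nonzero polynomial in $\bar U_0,\dots,\bar U_{L-1}$.

A small perturbation of our $U_t$ therefore makes every $\bar X_t$ invertible while preserving the strict inequality (6). Eliminating leading coefficients one at a time then expresses $U_t$ as $\sum_{j\le t}K_{t,j}X_j$. ∎

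### B. Proof of Theorem 2(a)

Without noise, induction on (5) shows that either version of the controller produces $x_{t_0+t}=X_t[M]x_{t_0}$ for $0\le t\le L$. By (2) and (6), the map over one period has norm less than $\varrho^L$.

With noise, every state and input within a period is a linear function of $x_{t_0}$ and the noises of that period. The coefficients have the form $F[M]$ for finitely many fixed polynomials $F$, so (2) bounds them uniformly.

Consequently, the maps from $x_0$ and from $w_j$ to $(x_t,u_t)$ have norms at most $C\varrho^t$ and $C\varrho^{t-1-j}$. Independence of the noises gives the result. ∎

The same argument bounds the response to noise added to the inputs.

### C. Proof of Theorem 2(b)

Choose $(z,\nu)$ attaining (4), and a unit vector $v\in\mathbb C^{d_x}$ with $v^\top\mathsf A(z)=\nu v^\top$ and $v^\top\mathsf B(z)=0$. Put $\xi_t=v^\top x_t$, so that $\|\xi_t\|\le\|x_t\|$.

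If $|z|=1$, take $M=(z+\bar z)I$. Then $\xi_{t+1}=(\nu/z)\xi_t+v^\top w_t$ under every policy, and the bound follows.

From now on, $|z|<1$. We take $M=O+O^\top$ with $O$ orthogonal. The next identity shows that $\xi_t$ is multiplied by $\nu O$ at each step, up to noise and a term of a special form.

**Lemma 2.** *Let $a_t=v^\top(Ax_t+Bu_t)$, $b_t=v^\top(Dx_t+Eu_t)$ and $f_t=a_t+zb_t+b_tO^\top$. Then*
$$\xi_{t+1}=\nu\,\xi_tO+f_t(I-zO)+v^\top w_t. \tag{7}$$

*Proof.* The choice of $v$ gives $\nu\xi_t=za_t+(1+z^2)b_t$. Also,
$$f_t(I-zO)=a_t+b_tO^\top-(za_t+z^2b_t)O.$$
So the right side of (7) is $a_t+b_t(O+O^\top)+v^\top w_t$, which equals $\xi_{t+1}$ by (1). ∎

*Revealing the matrix.* Let $O$ be Haar distributed. We introduce an observer who knows everything the policy knows. At time $t$, the observer knows the seed, $x_0$, $w_0,\dots,w_{t-1}$, and the action of $O$ on a subspace $V_t$. Initially $V_0=\{0\}$. Write $P_t=P_{V_t}$.

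Every complex row vector $\xi$ has a unique decomposition
$$\xi=r+p(I-zO),\qquad r\in V_t^\perp,\quad p\in V_t.$$
Indeed, this equation is equivalent to $r+p=\xi(I-zP_tO)^{-1}$. The linear map $\Phi_t(\xi)=r$ has norm at most $1/(1-|z|)$. It is the identity on $V_t^\perp$ and vanishes on $V_t(I-zO)$.

Let $(r_t,p_t)$ be the decomposition of $\xi_t$. The observer knows $P_tO$, and hence knows $r_t$, $p_t$ and $p_tO$. After the policy chooses $(u_t,e_t)$, we make two revelations.

1. Let $V'$ be the span of $V_t$, the rows of $x_t,u_t,e_t$, and the real and imaginary parts of $r_t$ and $p_tO$. Reveal $O$ on $V'$.
2. Let $W$ be the span of $V'O$ and the rows of $x_t,u_t,e_t$. Reveal $O^\top$ on $W$, and set $V_{t+1}=WO^\top\supseteq V'$.

Finally, reveal $w_t$. The observer can now compute $x_{t+1}$ and $e_tM$. Moreover, $\dim V_t\le\kappa t$, where $\kappa=2(d_x+d_u+q)+4$.

Each queried subspace is determined by earlier information. By induction and invariance of Haar measure, $O$ remains conditionally uniform among the orthogonal matrices consistent with what has been revealed.

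**Lemma 3.** *Suppose $O$ has been revealed on a proper subspace $V$. For a known vector $y$ and a known subspace $Y$, the conditional expectation satisfies*
$$\mathbb E\|yOP_Y\|^2\le\|yP_V\|^2+\frac{\dim Y}{n-\dim V}\|y\|^2.$$

*Proof.* The vector $yP_VO$ is known. The real and imaginary parts of $y(I-P_V)O$ are each uniform on a sphere of $(VO)^\perp$. They have mean zero and isotropic covariance in that space. Expanding the square gives the bound. ∎

*Growth of $r_t$.* Put $g_t=\nu r_tO+v^\top w_t$. By (7),
$$\xi_{t+1}=g_t+(f_t+\nu p_tO)(I-zO).$$
The two revelations place $f_t+\nu p_tO$ in $V_{t+1}$. Hence $r_{t+1}=\Phi_{t+1}(g_t)$, whatever input was chosen. Since $\Phi_{t+1}$ fixes $V_{t+1}^\perp$,
$$\|r_{t+1}-g_t\|\le\frac{2}{1-|z|}\|g_tP_{t+1}\|. \tag{8}$$
The formula for $r_{t+1}$ also shows inductively that $r_t$ has a finite second moment.

Assume $\kappa(t+1)\le n/2$, and put $\varepsilon=2\kappa(t+1)/n$. Apply Lemma 3 before the first revelation, with $y=r_t$ and $Y=V'$. This gives $\mathbb E\|r_tOP_{V'}\|^2\le\varepsilon\,\mathbb E\|r_t\|^2$.

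Apply it again before the second revelation, with $y=r_tO$ and $Y=W$. Since $\|yOP_W\|=\|yP_{t+1}\|$, we obtain
$$\mathbb E\|r_tOP_{t+1}\|^2\le2\varepsilon\,\mathbb E\|r_t\|^2.$$

The noise $w_t$ is independent of $(r_t,O,V_{t+1})$. Therefore
$$\mathbb E\|g_t\|^2=\rho_*^2\,\mathbb E\|r_t\|^2+n,\qquad \mathbb E\|g_tP_{t+1}\|^2\le2\varepsilon\,\mathbb E\|g_t\|^2.$$
By (8) and the triangle inequality in $L^2$, for $t+1\le n/C^2$,
$$\mathbb E\|r_{t+1}\|^2\ge\Big(1-C\sqrt{(t+1)/n}\Big)^2\big(\rho_*^2\,\mathbb E\|r_t\|^2+n\big).$$
Iterate from $\mathbb E\|r_0\|^2=\sigma^2n$, and use $\|x_t\|\ge(1-|z|)\|r_t\|$. ∎

### D. Proof of Theorem 1

If statement 1 holds, choose $\varrho\in(\rho_*,1)$. The bounds in Section V-B give statement 2. Statement 2 gives statement 3 by summing the responses to the independent noises.

If statement 1 fails, then $\rho_*\ge1$. At $t=\lfloor n^{1/3}\rfloor$, the factor $(1-C\sqrt{t/n})^{2t}$ stays bounded away from zero as $n\to\infty$. Theorem 2(b) then gives $\mathbb E\|x_t\|^2/n\ge\gamma n^{1/3}$, so statement 3 fails. ∎

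## VI. Some examples

### A. Scalar subsystems

Let $d_x=d_u=1$ and $|B|>2|E|$. Then $\mathsf B(z)$ has exactly one zero in the disc. Evaluating $\mathsf A$ there gives
$$\rho_*=\frac{2|AE-BD|}{|B|+\sqrt{B^2-4E^2}} .$$

Take $B=1$, $D=0$ and $E=0.4$. Every mode of every admissible network has input gain in $[0.2,1.8]$, so each network is controllable in one step. A static local gain stabilizes all of them exactly when $|A|<1.25$.

Here $\rho_*=|A|/2$. The periodic controller works for all $|A|<2$, while for $|A|>2$ exponential regret is unavoidable. The obstruction sits at $\lambda=-2.5$, outside every admissible spectrum.

### B. Consensus-type coupling

Let $x_{t+1}=Ax_t+Eu_tM+w_t$ with $(A,E)$ controllable. Suppose the spectrum of $M$ lies in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Controllability is lost only at $\lambda=0$. After normalization,
$$\rho_*=\rho(A)\,\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},$$
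where $\rho(A)$ is the spectral radius.

Under (A3), the condition $\rho_*<1$ is the exact limit over all policies. For comparison, the static single-input condition of [13] requires the product of the moduli of all unstable eigenvalues to be below $(\lambda_++\lambda_-)/(\lambda_+-\lambda_-)$.

### C. Subsystems with at least two inputs

**Proposition 1.** *Let $d_u\ge2$. For Lebesgue-almost every $(A,B,D,E)$, we have $\operatorname{rank}[D,E]=d_x$, and $\rho_*=0$ for every choice of the spectral interval.*

*Proof.* Almost every $D$ is invertible. If the set in (4) is nonempty for some interval, there are $(\alpha,\beta)\ne0$, $\nu$ and $v\ne0$ such that
$$v^\top(\alpha A+\beta D)=\nu v^\top,\qquad v^\top(\alpha B+\beta E)=0.$$
Up to scaling, $(\alpha,\beta,\nu)$ and $v$ range over a complex variety of dimension $d_x+1$. Each choice imposes $d_x+d_u>d_x+1$ independent affine conditions on $(A,B,D,E)$. The exceptional quadruples therefore lie in a proper algebraic set, whose real points have measure zero. ∎

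For such a subsystem, given any bound on the coupling strength and any decay rate, one communication-free controller achieves that rate on all networks within the bound. Its period and gains may be large, but they do not depend on $n$.

## VII. Conclusion

For a known network, stabilizability is checked at the eigenvalues of the coupling matrix. When only a spectral interval is known, scalable stabilization requires the condition to extend from the unit circle to the whole disc. Under (A3), this extension is also sufficient, and a linear local controller attains any rate above the optimal one. The same threshold separates polynomial from exponential worst-case regret.

Three questions remain open. When $[D,E]$ is rank deficient and $q<d_x$, we prove only necessity. We do not determine the regret at $\rho_*=1$. We also do not know whether the factor $k$ in Theorem 3(a) is optimal.

## Appendix: Regret analysis

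### A. Preliminary results

The first lemma shows that an early loss cannot be recovered later.

**Lemma 4.** *For every policy, every $M\in\mathcal M_n$ and every $t_0<T$,*
$$\mathcal R(T;\pi,M)\ge\sum_{t\le t_0}\mathbb Ec_t-Cn(t_0+1).$$

*Proof.* We may assume that the expected costs before time $T$ are finite. Choose a constant $\beta\ge1$ with $H(x_t)\le\beta c_t$. Write $J=J(M)$ and $\Omega_t=\sum_{s=t_0+1}^{t-1}(\mathbb Ec_s-J)$.

For $t_0<t<T$, summing (3) gives
$$\Omega_t\ge-\beta\,\mathbb Ec_t=-\beta(\Omega_{t+1}-\Omega_t+J).$$
Thus $\Omega_{t+1}\ge(1-1/\beta)\Omega_t-J$. Since $\Omega_{t_0+1}=0$, induction gives $\Omega_T\ge-\beta J$. The result follows from $J\le Cn$. ∎

**Lemma 5.** *In the setting of Theorem 3(a), if $t_1<T$, then $\mathbb E\|\hat M-M\|_{\rm op}^2\le Ck^2\log(nT)/\tau$.*

*Proof.* We have $y_t=\psi_tM+\omega_t$, where $\omega_t$ is a row of $w_t$. Given the history up to $x_{t-1}$, the vector $\psi_t$ is Gaussian with covariance at least $\gamma I$. If the chosen row of $E$ is nonzero, this comes from the input noise at time $t$. Otherwise the chosen row of $D$ is nonzero, and it comes from $w_{t-1}$.

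Fix $i$ and $\theta$, and put $g=\psi_t(M^i-\theta)$. Time $t$ contributes $g^2+2g\omega^i_t$ to $\mathcal L_i(\theta)-\mathcal L_i(M^i)$. Conditionally on that history,
$$\mathbb Ee^{-(g^2+2g\omega_t^i)/4}=\mathbb Ee^{-g^2/8}\le\big(1+\gamma\|\theta-M^i\|^2/4\big)^{-1/2}.$$
Condition successively over the even times and apply Markov's inequality. Whenever $\varepsilon\le\|\theta-M^i\|\le4$,
$$\mathbb P\big(\mathcal L_i(\theta)\le\mathcal L_i(M^i)+1\big)\le2e^{-\gamma\tau\varepsilon^2}.$$

By Section V-B and Markov's inequality, $\sum_{t<t_1}(\|\psi_t\|^2+\|w_t\|^2)\le nT^2$ with probability at least $1-C/T$. On that event, every $\mathcal L_i$ is $CnT^2$-Lipschitz on the ball of radius $2$.

Cover the candidates at distance at least $\varepsilon$ from $M^i$ by a net of such candidates, with mesh $1/(CnT^2)$ and size at most $(nT)^{Ck}$. Take $\varepsilon^2=C'k\log(nT)/\tau$ with $C'$ large. A union bound gives $\max_i\|\hat\theta^i-M^i\|\le\varepsilon$ with probability at least $1-C/T$. This is trivial if $\varepsilon>4$.

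On this event, the symmetric matrix $\hat M-M$ has $2k$-sparse columns of norm at most $2\varepsilon$. Its operator norm is at most its largest absolute column sum, which is at most $2\varepsilon\sqrt{2k}$. Off this event its norm is at most $4$. ∎

### B. Proof of Theorem 3(a)

By Section V-B, step 1 costs at most $Cn\tau$ in expectation. This settles the case $t_1\ge T$. Otherwise, we also have $\mathbb E\|x_{t_1}\|^2\le Cn$. Put $\Delta=\|\hat M-M\|_{\rm op}$.

Extend the entries of $G$ to smooth compactly supported functions. Fourier inversion and the bound $\|e^{\mathrm i\omega\hat M}-e^{\mathrm i\omega M}\|_{\rm op}\le|\omega|\Delta$ give $\|G[\hat M]-G[M]\|_{\rm op}\le C\Delta$.

There is thus a constant $\varepsilon_0>0$ such that, when $\Delta\le\varepsilon_0$, the gain $G[\hat M]$ is uniformly exponentially stabilizing. On this event, the trajectory that never switches satisfies
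$$\sum_{t=t_1}^{T-1}\|x_t\|^2\le C\Big(\|x_{t_1}\|^2+\sum_{t=t_1}^{T-1}\|w_t\|^2\Big). \tag{9}$$
By (3) and (9), its conditional expected cost exceeds $(T-t_1)J(M)$ by at most $C\|x_{t_1}\|^2+CnT\Delta^2$. This trajectory's cost bounds the cost actually paid before the switch.

Apply Markov's inequality to the first term on the right of (9), and Chebyshev's inequality to the second. For large $C_0$, the probability that $\Delta\le\varepsilon_0$ and a switch occurs is at most $C/T$. Also, $\mathbb P(\Delta>\varepsilon_0)\le\mathbb E\Delta^2/\varepsilon_0^2$.

In all cases, step 3 costs at most $CnT$ before the switch. The state $x$ at the switch satisfies
$$\|x\|^2\le\|x_{t_1}\|^2+C\Big(nT+\max_{t<T}\|w_t\|^2\Big),$$
and the conditional expected cost afterwards is at most $C(\|x\|^2+nT)$. Moreover, $\mathbb E\max_{t<T}\|w_t\|^2\le(T\,\mathbb E\|w_0\|^4)^{1/2}\le Cn\sqrt T$.

Altogether, the regret is at most
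$$C\big(n\tau+nT\,\mathbb E\Delta^2+n\sqrt T\big).$$
Lemma 5 and the choice of $\tau$ complete the proof. ∎

### C. Proof of Theorem 3(b)

Fix $\rho\in(1,\rho_*)$. By Theorem 2(b), there is an $\alpha>0$ such that $\mathbb Ec_t\ge\gamma n\rho^{2t}$ for all $t\le\alpha n$. Apply Lemma 4 with $t_0=\min\{T-1,\lfloor\alpha n\rfloor\}$ and average over the prior. ∎

### D. Proof of Theorem 3(c)

Choose $(z,\nu,v)$ as in Section V-C. Since $|\nu|>1$, (A1) forces $|z|<1$.

Let $\phi$ be a uniformly random permutation of the agents. Let $O$ be its matrix, so that $(yO)^{\phi(i)}=y^i$, and put $M=O+O^\top$. The permutation is a single cycle with probability $1/n$. Conditionally on that event, $M$ is a uniformly random ring.

Put
$$\ell=\sqrt{\log n},\quad \eta=e^{-\ell},\quad d=d_x+d_u,\quad t_*=\lfloor\ell/(12d)\rfloor,\quad \Lambda=\min\{e^{\ell/4},|\nu|^{t_*/2}\}.$$
Let $\mathcal B$ be the event that $\|x_t\|^2+\|u_t\|^2\le n\Lambda^2$ for all $t\le t_*$. We show that $\mathbb P(\mathcal B\mid\phi\text{ is a single cycle})\to0$, uniformly over policies. Since $\Lambda^2\ge e^{\gamma\ell}$ for large $n$, Lemma 4 with $t_0=t_*$ then gives the result.

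Fix a coordinate in which $v$ is nonzero. Let $y_0^i$ be the sign of that coordinate of $x_0^i$, and put $y_t=y_0O^t$.

*Step 1: Revealing the permutation.* Call agent $i$ *large* at time $t$ if $\|(x^i_t,u^i_t)\|>\Lambda/\eta$. For a large agent, put $(\bar x^i_t,\bar u^i_t)=(x^i_t,u^i_t)$. For the others, let $(\bar x^i_t,\bar u^i_t)$ be a nearest point of $\eta\mathbb Z^d$.

Replacing $(Dx_t+Eu_t)M$ by $(D\bar x_t+E\bar u_t)M$ changes the conditional mean of each $x^i_{t+1}$ by at most $C\eta$. Let $\varphi$ be the standard Gaussian density, and put $\varphi_-(w)=\inf_{\|e\|\le C\eta}\varphi(w-e)$. Then $\varphi_-$ has mass $1-\delta$, with $\delta\le C\eta$.

We generate $x_{t+1}$ by splitting, as in [22]. Mark each agent independently with probability $\delta$.

- For an unmarked agent, add a draw from $\varphi_-/(1-\delta)$ to the rounded mean.
- For a marked agent, draw from the normalized remainder of its true Gaussian density.

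This reproduces the law of (1).

The observer keeps a partition $\mathcal P_t$ of the agents and knows the image of each block under $\phi$. Initially there is one block. Let $V_t$ be the space of vectors that are constant on blocks, and put $P_t=P_{V_t}$.

To *refine* a partition at time $t$, make every large or marked agent a singleton, and split the rest of each block by the value of $(\bar x^i_t,\bar u^i_t,y^i_t)$. After drawing the marks, we make two revelations.

1. Refine $\mathcal P_t$ to $\mathcal P'$, and reveal the images of its blocks.
2. Refine $\phi(\mathcal P')$, and reveal the preimages of its blocks. These preimages form $\mathcal P_{t+1}$.

The first revelation determines $y_{t+1}$. Together, the two determine all rounded means and both neighbors of every marked agent. So $x_{t+1}$ can be generated from revealed information and independent randomness. At every stage, therefore, $\phi$ conditionally consists of independent uniform bijections from the blocks to their images.

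Apart from the singletons, a refinement multiplies the number of blocks by at most $2(3\Lambda/\eta^2)^d\le e^{3d\ell}$. After $2t_*$ refinements this gives at most $\sqrt n$ blocks.

On $\mathcal B$, at most $\eta^2n$ agents are large at each time. Except with probability $o(1/n)$, at most $(\delta+\eta)n$ are marked at each time. In that case,
$$\dim V_t\le C\ell\eta n\qquad(t\le t_*). \tag{10}$$

*Step 2: The vector $y_t$ is almost orthogonal to $V_t$.* Suppose $O$ has been revealed on the space $V$ of a partition. Let $y\in\{\pm1\}^n$ be known, and let $Y$ be the space of another known partition.

The vector $y(I-P_V)O$ has conditional mean zero. On the image of a block of size $s\ge2$, its covariance is at most $\frac{s}{s-1}I\preceq2I$. It vanishes on images of singletons, and different blocks are independent. Hence
$$\mathbb E\|yOP_Y\|^2\le\|yP_V\|^2+2\dim Y.$$

The quantity $\|yOP_Y\|^2$ is the sum, over the blocks defining $Y$, of the squared block sum of $yO$ divided by the block size. Swapping two values of $\phi$ changes it by at most $8$. Expose $\phi(1),\dots,\phi(n)$ in turn and apply Azuma's inequality. Except with probability $e^{-\eta^2n/128}$,
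$$\|yOP_Y\|^2\le\|yP_V\|^2+2\dim Y+\eta n. \tag{11}$$

As in Section V-C, apply (11) twice per step. Before the first revelation, take $y=y_t$ and let $Y$ be the space of $\mathcal P'$. Before the second, take $y=y_{t+1}$ and let $Y=V_{t+1}O$, which is the space of the refinement of $\phi(\mathcal P')$ and is already known. This gives
$$\|y_{t+1}P_{t+1}\|^2\le\|y_tP_t\|^2+4\dim V_{t+1}+2\eta n.$$

Hoeffding's inequality gives $\|y_0P_0\|^2\le\eta n$, except with probability $o(1/n)$. Together with (10), we conclude that on $\mathcal B$, outside an event of probability $o(1/n)$,
$$\|y_tP_t\|^2\le C\ell^2\eta n\qquad(t\le t_*). \tag{12}$$
After conditioning on $\phi$ being a single cycle, the exceptional event still has probability $o(1)$.

*Step 3: Growth.* Put $\Gamma=(I-zO)^{-1}$ and $\theta_t=\xi_t\Gamma y_t^\top/n$. Since $\Gamma$ commutes with $O$, Lemma 2 gives
$$\theta_{t+1}=\nu\theta_t+\tfrac1nf_ty_{t+1}^\top+\tfrac1nv^\top w_t\Gamma y_{t+1}^\top. \tag{13}$$

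Let $\bar f_t$ be $f_t$ computed from the rounded values. Then $\bar f_t\in V_{t+1}$ and $\|f_t-\bar f_t\|\le C\eta\sqrt n$. On $\mathcal B$, we also have $\|\bar f_t\|\le C\Lambda\sqrt n$. By (12), the second term in (13) has modulus at most $C\Lambda\ell\sqrt\eta+C\eta=o(1)$.

Given $\phi$ and $x_0$, the third term has mean zero and variance at most $C/n$. Its largest modulus over $t<t_*$ is therefore $o(1)$ in probability.

The pairs $(\xi_0^i,y_0^i)$ are independent, centered and identically distributed, with $\mathbb E[\xi^i_0y^i_0]\ne0$. Given $\phi$, the variable $\theta_0$ has mean $\mathbb E[\xi^1_0y^1_0]\operatorname{Tr}\Gamma/n$ and variance at most $C\|\Gamma\|^2/n^2\le C/n$. Every eigenvalue of $\Gamma$ has real part at least $1/2$. Thus $|\theta_0|\ge\gamma$ with probability $1-o(1)$, for every $\phi$.

So, conditionally on a single cycle and outside an event of probability $o(1)$, the event $\mathcal B$ and (13) imply
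$$|\theta_{t_*}|\ge|\nu|^{t_*}\Big(\gamma-\frac{o(1)}{|\nu|-1}\Big)\ge\frac\gamma2\Lambda^2.$$
But $\mathcal B$ also implies $|\theta_{t_*}|\le\Lambda/(1-|z|)$. Since $\Lambda\to\infty$, these bounds are incompatible for large $n$. Hence the conditional probability of $\mathcal B$ tends to zero. ∎
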